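# Asymptotically best partitions for independent block approximations to spatial covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap way to approximate a Gaussian likelihood is to split the observations into blocks of size at most $m$ and treat the blocks as independent. This paper finds, to first order, the smallest Kullback–Leibler divergence attainable by any such partition, contiguous or not. The process is Matérn and is observed, with or without noise, on an increasingly fine grid in two or more dimensions. The block size must exceed an explicit threshold and be a vanishing fraction of the sample size. The problem then reduces to a form of Kelvin's problem on partitions of least area, with a surface tension given by the squared cepstrum of the observations. In the plane, if the nugget dominates the variation between neighboring sites, as any fixed positive nugget does, regular hexagons are asymptotically optimal and squares give a divergence about 7.5% larger. The same holds for uniformly random sites with a fixed positive nugget, over a narrower range of block sizes.

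*Keywords:* Composite likelihood; Fixed-domain asymptotics; Honeycomb theorem; Kullback–Leibler divergence; Submodularity; Toeplitz determinants

## 1. Introduction

The exact Gaussian likelihood for $n$ spatial observations generally takes $O(n^3)$ operations to evaluate. If the observations are divided into blocks of size at most $m$ and dependence between blocks is ignored, the count falls to $O(nm^2)$. Write $\Sigma$ for the true covariance matrix and $\Sigma_A$ for its restriction to a set $A$ of observations. For a partition $\mathcal A=\{A_1,A_2,\ldots\}$, the independent block model closest to the truth in Kullback–Leibler (KL) divergence keeps the true law within each block. Its divergence satisfies

$$2\,\mathrm{KL}(\mathcal A)=\sum_i\log\det\Sigma_{A_i}-\log\det\Sigma. \tag{1}$$

Stein (2014) used (1) to show that independent blocks are often far more accurate than the best low rank approximation of comparable cost. His theory concerns consecutive blocks on a line. His application to ozone data uses latitude bands, and he notes that other blocks could raise the likelihood substantially. This suggests a question that I have not seen addressed: once the computing budget has fixed $m$, which partition makes (1) smallest?

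Statistical studies of block likelihoods have mostly examined prescribed schemes. Caragea and Smith (2007) and Stein (2013) consider efficiency of estimation, and Alegría (2024) the effect of block size. Mukerjee (2021) shows that interleaved blocks can be better than contiguous ones for estimating a mean, so contiguity should not be taken for granted.

The closest mathematical results are multidimensional versions of the strong Szegő theorem (Widom, 1960; Linnik, 1975; see Pfirsch, 2018, for polygons). For a fixed, sufficiently regular spectral density, they expand the log determinant over dilations of a fixed region into a volume term and a surface term. Two features of the present problem lie outside these results. First, a lower bound for (1) must cover arbitrary sets of sites, including rough, scattered and interleaved ones. Second, under fixed-domain asymptotics the spectral density changes with $n$ and develops a nonintegrable pole. Limits over arbitrary lattice sets are known for submodular energies of finite range (Chambolle et al., 2010) and for pair interactions (Braides and Chambolle, 2023). The log determinant is of neither form, but I borrow from the first of these works the use of convexity and level sets.

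Section 2 gives the divergence for blocks cut out by a periodic tiling, and then the minimum over all partitions. Section 3 identifies best shapes in two settings, in one of them by means of the honeycomb theorem of Hales (2001). Section 4 treats irregular sites, and Section 5 discusses what remains unresolved. The longer proofs are in the Appendix.

## 2. KL divergences for gridded observations

Let $d\ge2$, and let $Z$ be a mean zero stationary Gaussian process on $\mathbb R^d$ with spectral density $(2\pi)^{-d}(\kappa^2+|\omega|^2)^{-p/2}$. Here $p=\alpha+d$, and $\alpha$ and $\kappa$ are fixed and positive. This is the Matérn model with smoothness $\alpha/2$. Nothing is lost by fixing its scale, since (1) is unchanged when all observations are multiplied by a constant.

Observe $Z(k/N)$ for $k\in G=\{1,\ldots,N\}^d$, with independent Gaussian errors of variance $\tau=\tau_n\ge0$, where $n=N^d$. The observations are part of a stationary process on $\mathbb Z^d$ with spectral density

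$$f(\omega)=\tau+N^{-\alpha}\sum_{q\in\mathbb Z^d}\left(\kappa^2N^{-2}+|\omega+2\pi q|^2\right)^{-p/2}. \tag{2}$$

For a periodic function $g$, write $\int g$ for its mean over $[-\pi,\pi]^d$ and $g_k=\int g e^{-ik\cdot\omega}$. Then $\Sigma_A=(f_{x-y})_{x,y\in A}$ for every finite $A\subset\mathbb Z^d$. The notation $|A|$ means cardinality for lattice sets and volume for regions.

I consider three cases, each with two lengths $\ell$ and $H$ measured in grid spacings.

**Case 1:** $\tau N^\alpha\to\infty$. Set $\ell=(\tau N^\alpha)^{1/p}$ and $H=N$.

**Case 2:** $\tau N^\alpha\to b\in[0,\infty)$. Set $\ell=1$ and $H=N$.

**Case 3:** In place of (2), $f$ is a fixed, even, positive, infinitely differentiable function whose set of periods is exactly $2\pi\mathbb Z^d$. Set $\ell=1$ and $H=2$.

Case 1 includes every fixed positive nugget, and $\ell$ is then the scale below which noise hides the process. Case 2 includes exact observations. For a nugget $BN^{-\beta}$, the boundary between them is the cutoff $\beta=\alpha$ found by Stein (2014). Case 3 is an increasing-domain limit, and its condition on periods excludes processes that split into independent processes on sublattices.

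Write the block size as $m=L^d$. I assume throughout that, as $n\to\infty$,

$$\frac LN\to0\qquad\text{and}\qquad\frac{(L/\ell)^{d-1}}{\log H}\to\infty. \tag{3}$$

For an exponential covariance in the plane with a fixed positive nugget, (3) says that $n^{1/3}\log^2n\ll m\ll n$.

The cost of separating observations along a surface with normal $\nu$ will be described by a surface tension $\sigma(\nu)$. In Cases 2 and 3, define

$$\sigma(\nu)=\frac14\sum_{k\in\mathbb Z^d}|k\cdot\nu|\,\{(\log f_\infty)_k\}^2, \tag{4}$$

where $f_\infty=b+\sum_q|\omega+2\pi q|^{-p}$ in Case 2 and $f_\infty=f$ in Case 3. In Case 1, define $\sigma(\nu)=\sigma_0|\nu|$, where

$$\sigma_0=\frac14\int_{\mathbb R^d}|x_1|\,c(x)^2\,dx,\qquad c(x)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\log(1+|\xi|^{-p})\,e^{-ix\cdot\xi}\,d\xi. \tag{5}$$

The constant $\sigma_0$ depends only on $\alpha$ and $d$. The Appendix shows that $\sigma$ is a norm in every case.

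For a set $E$ of finite perimeter, let $\mathrm{Per}_\sigma(E)$ be the integral over its reduced boundary of $\sigma$ evaluated at the unit normal. Let $\mathrm{Per}_\sigma(E;Q)$ be the part of this integral lying in the open set $Q$.

A polyhedron will mean a finite union of $d$-dimensional simplices. Let $\mathcal T$ be a periodic tiling of $\mathbb R^d$ with finitely many polyhedral cells $E_1,\ldots,E_r$ in each period, and put

$$\mathrm{per}_\sigma(\mathcal T)=\sum_j\mathrm{Per}_\sigma(E_j)\Big/\sum_j|E_j|.$$

**Proposition 1.** *Assume (3) and one of Cases 1–3. Let $\mathcal A$ be the partition of $G$ induced by any translate of $L\mathcal T$ having no lattice point on a cell boundary. Then*

$$2\,\mathrm{KL}(\mathcal A)\sim\mathrm{per}_\sigma(\mathcal T)\,\frac{n}{\ell^{d-1}L}.$$

In Case 3 this is essentially the classical Szegő surface term. To describe the best partition, let $Q_T=(0,T)^d$. Let $\Gamma(T)$ be the infimum of $\sum_i\mathrm{Per}_\sigma(E_i;Q_T)$ over finite or countable partitions of $Q_T$ into sets of volume at most 1, and define

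$$\mathcal K(\sigma)=\lim_{T\to\infty}\Gamma(T)/T^d.$$

Restricting partitions to subcubes gives $\Gamma(T')\ge\lfloor T'/T\rfloor^d\Gamma(T)$, so the limit exists. For the Euclidean norm, finding $\mathcal K$ is a form of Kelvin's problem. The main result is the following.

**Proposition 2.** *Assume (3) and one of Cases 1–3. Then*

$$\min_{\mathcal A}\,2\,\mathrm{KL}(\mathcal A)\sim\mathcal K(\sigma)\,\frac{n}{\ell^{d-1}m^{1/d}}, \tag{6}$$

*where the minimum is over all partitions of $G$ into sets of at most $m$ sites.*

Nothing is assumed about the number, shapes or connectedness of the blocks. To see how this generality is obtained, define

$$F(A)=\log\det\Sigma_A-|A|\int\log f,\qquad\text{so that}\qquad 2\,\mathrm{KL}(\mathcal A)=\sum_iF(A_i)-F(G). \tag{7}$$

The set function $F$ is submodular and translation invariant. Consequently, if the indicator of $A$ is smoothed by convolution, the average of $F$ over the level sets of the result is at most $F(A)$. That average admits a Szegő expansion whose error is $o\{F(A)\}$, uniformly in $A$. In this way a lower bound for arbitrary sets is reduced to a calculation for smooth functions.

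## 3. Best block shapes

Suppose the cells of $\mathcal T$ have volume at most 1. After shrinking $L\mathcal T$ by a factor $1-o(1)$, each cell contains at most $m$ sites. Propositions 1 and 2 then give $\mathcal K(\sigma)\le\mathrm{per}_\sigma(\mathcal T)$. When equality holds, I say that the cells of $\mathcal T$ are asymptotically optimal.

**Proposition 3.** *Assume (3), Case 1 and $d=2$. For every $\alpha>0$, regular hexagons of any orientation are asymptotically optimal, and*

$$\min_{\mathcal A}\mathrm{KL}(\mathcal A)\sim12^{1/4}\sigma_0\,\frac{n}{\ell\sqrt m}. \tag{8}$$

To prove this, use Theorem 1-B of Hales (2001). It states that for disjoint sets $E_i$ of finite perimeter in a compact part of the plane, the union of their reduced boundaries has length at least $12^{1/4}\sum_i\min(1,|E_i|)$. In a partition of $Q_T$, each interior interface belongs to two cells, so

$$\Gamma(T)/(2\sigma_0)+4T\ge12^{1/4}T^2.$$

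Hence $\mathcal K(\sigma)\ge2\cdot12^{1/4}\sigma_0$. A regular hexagon of unit area has perimeter $2\cdot12^{1/4}$, which gives equality.

Proposition 1 now measures the loss from other choices. Rectangles with aspect ratio $a$ have asymptotic divergence $(a^{1/2}+a^{-1/2})/12^{1/4}$ times the minimum. This factor is about 1.075 for squares and 1.87 for $a=10$.

For a general tension, let $W=\{x:x\cdot\nu\le\sigma(\nu)\text{ for all }\nu\}$. Wulff's inequality states that $\mathrm{Per}_\sigma(E)\ge d|W|^{1/d}|E|^{1-1/d}$ (Maggi, 2012, Chapter 20). Summing over cells of volume at most 1 yields

$$\mathcal K(\sigma)\ge d|W|^{1/d}. \tag{9}$$

For Case 1 in three dimensions, (9) and the tiling by truncated octahedra give $4.83<\mathcal K(\sigma)/\sigma_0<5.32$. The corresponding value for cubes is 6, so their divergence exceeds the minimum by more than 12%.

Equality holds in (9) when $W$ is a box, since $W$ attains Wulff's bound and tiles space. This happens for a separable spectral density, because the Fourier coefficients of its logarithm vanish off the coordinate axes. With $a_j$ as below, (4) becomes $\sigma(\nu)=\frac12\sum_ja_j|\nu_j|$, and $W$ has side lengths $a_j$. This proves the next result.

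**Proposition 4.** *Assume (3) and Case 3, with $f(\omega)=\prod_jf^{(j)}(\omega_j)$. Put $a_j=\sum_{k\ge1}k\{(\log f^{(j)})_k\}^2$. Then boxes with sides proportional to $a_1,\ldots,a_d$ are asymptotically optimal, and $\mathcal K(\sigma)=d(a_1\cdots a_d)^{1/d}$.*

For a product of first order autoregressions with nonzero lag one correlations $\rho_j$, we have $a_j=-\log(1-\rho_j^2)$.

## 4. Irregularly sited observations

In Case 1 the tension does not depend on the orientation of the grid, and the grid itself can be relaxed. Let $V(h)=\sup_{|x|\le h}\operatorname{var}\{Z(x)-Z(0)\}$.

**Proposition 5.** *Assume (3) and Case 1. Suppose the observation indexed by $k\in G$ is made at a site $x_k$ with $|Nx_k-k|\le\delta$, where*

$$\delta=o(\ell)\qquad\text{and}\qquad L^2\ell^{d-2}V(\delta/N)=o(\tau). \tag{10}$$

*Then Propositions 1–3 remain true, where a tiling assigns each observation to a cell containing $Nx_k$.*

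For example, take $n=N^2$ independent uniform sites in the unit square and a fixed positive nugget. Leighton and Shor (1989) show that, with probability tending to 1, the sites can be indexed so that $\delta=O(\log^{3/4}n)$. Moreover, $V(h)=O\{h^{\min(\alpha,2)}\log(1/h)\}$ as $h\to0$. Conditions (3) and (10) therefore hold for $m\sim n^\gamma$ whenever

$$\frac{\alpha}{\alpha+2}<\gamma<\min\left(\frac\alpha2,1\right).$$

This range is $1/3<\gamma<1/2$ for the exponential model and $1/2<\gamma<1$ for the Whittle model. Within it, (8) holds in probability. Thus a honeycomb drawn before the sites are known does as well, to first order, as the best partition chosen afterwards.

## 5. Discussion

Under the conditions of Proposition 3, the choice of blocks is settled to first order by a shape that does not depend on the range, smoothness or nugget of the process. No search over partitions can reduce the divergence of square blocks by more than about 7%, whereas replacing long thin blocks can reduce it a great deal. Proposition 4 shows that the answer can change when isotropy is dropped.

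I have not evaluated $\mathcal K(\sigma)$ in Case 2, or in Case 1 for $d\ge3$. In the plane, Case 2 leads to a honeycomb problem for the norm (4). Lángi and Wang (2024) give partial results on such problems for convex tilings. Nor do I claim that every nearly optimal partition in Proposition 3 resembles a honeycomb.

The logarithm in (3) accounts for variation at scales between the block diameter and the range. In one dimension, Stein (2014) finds a cost of order $\log n$ per block. Condition (3) makes such terms negligible beside the surface term, and the results do not cover smaller blocks. Since the neglected terms may decay slowly, the percentages above are limits and need not be accurate in moderate samples. Finally, the criterion here is KL divergence, and the best partition for estimating a particular parameter may be different.

## Appendix. Proofs

Multiplying $f$ by a constant does not change $F$. I divide (2) by $\tau$ in Case 1 and by $N^{-\alpha}$ in Case 2. With this normalization, put $\phi=\log f$ and $c_k=\phi_k$. In bounds on periodic functions, $|\omega|$ is the distance from $\omega$ to $2\pi\mathbb Z^d$. Constants $C$ do not depend on $n$, on the set $A$ or on the scale $D$, and $n$ is taken large.

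A periodic function $g$ is identified with the operator $(g_{x-y})$ on square summable sequences. Write $P$ for the coordinate projection onto $A$, and put $\Delta_A(k)=|A\setminus(A+k)|$. For real even $g$,

$$\operatorname{tr}(Pg^2P)-\operatorname{tr}\{(PgP)^2\}=\sum_kg_k^2\Delta_A(k). \tag{11}$$

Standard facts on functions of bounded variation are used as in Ambrosio et al. (2000).

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. Let $\eta(x)=\chi(x)-\chi(2x)$. For $D=1,2,4,\ldots$, define

$$\psi^D=\sum_kc_k\eta(k/D)e^{ik\cdot\omega},\qquad\phi^D=\sum_kc_k\chi(k/D)e^{ik\cdot\omega}=c_0+\sum_{D'\le D}\psi^{D'}.$$

**Lemma 1.** *For every $q$,*

$$|\psi^D(\omega)|\le C_q(1+D|\omega|+D/H)^{-q},\qquad|c_k|\le C(\ell+|k|)^{-d}. \tag{12}$$

*Also, $\sigma$ is a norm, and $\frac14\ell^{d-1}\sum_k|k\cdot\nu|c_k^2\to\sigma(\nu)$ uniformly for $|\nu|=1$.*

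*Proof.* Termwise differentiation of (2) bounds the derivatives of $f$ of order $j$ by $C_j(|\omega|+1/H)^{-j}f$. Hence

$$|\nabla^j\phi|\le C_j(|\omega|+1/H)^{-j},\qquad j\ge1. \tag{13}$$

In Case 1, $0\le\phi\le\log\{1+C(\ell|\omega|)^{-p}\}$. In Case 2, $|\phi|\le C(1+|\log|\omega||)$. Since $p>d$, both bounds give $\int|\phi|\le C\ell^{-d}$. This bound and (13) are immediate in Case 3.

Because $d\ge2$, the integral of $|\nabla\phi|$ over a ball of radius $r\le1$ is at most $Cr^{d-1}$. Poincaré's inequality for small balls, and periodicity for large ones, show that the mean oscillation of $\phi$ over every ball is at most $C$.

Write $\psi^D(\omega)=\int_{\mathbb R^d}\check\eta(\xi)\Phi(\xi)\,d\xi$, where $\Phi(\xi)=\phi(\omega-\xi/D)$ and $\check\eta$ is a Schwartz function all of whose moments vanish. Put $r=D(|\omega|+1/H)$. If $r\le2$, subtracting the mean of $\Phi$ over the unit ball gives $|\psi^D(\omega)|\le C$.

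If $r>2$, subtract the Taylor polynomial of $\Phi$ at 0 of degree $q-1$. By (13), the remainder is $O(|\xi|^q/r^q)$ for $|\xi|\le r/2$. Outside that ball, the nonconstant part of the polynomial obeys the same bound. Also, the mean of $|\Phi-\Phi(0)|$ over $|\xi|\le2^jr$ is $O(1+j)$. The rapid decay of $\check\eta$ gives $|\psi^D(\omega)|\le C_qr^{-q}$, which proves the first bound in (12).

For $k\ne0$, $c_k$ is the sum of $(\psi^D)_k$ over $|k|/2\le D\le2|k|$, so $|c_k|\le C|k|^{-d}$. Together with $|c_k|\le\int|\phi|$, this proves the second bound.

In Case 1, the restriction of $\phi(\xi/\ell)$ to $[-\pi\ell,\pi\ell]^d$ converges in $L^1(\mathbb R^d)$ to $\log(1+|\xi|^{-p})$, since $\ell\to\infty$ and $\ell/N\to0$. Thus $\ell^dc_k-c(k/\ell)\to0$ uniformly in $k$. In the other cases, $\phi\to\log f_\infty$ in $L^1$. The stated limit follows from (12) by dominated convergence.

In Case 1, $\sigma_0>0$ because $c$ is continuous and $c(0)>0$. In the other cases, $f_\infty$ has no period outside $2\pi\mathbb Z^d$; in Case 2 this holds because those points are its only poles. The Fourier support of $\log f_\infty$ therefore generates $\mathbb Z^d$, and $\sigma$ is a norm. ∎

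**Lemma 2.** *For every finite $A\subset\mathbb Z^d$ and every $k\in\mathbb Z^d$,*

$$\Delta_A(k)\le C(\ell+|k|)\,\ell^{d-1}F(A).$$

*In particular, $F(A)>0$ when $A$ is nonempty.*

*Proof.* Take an orthonormal eigenbasis of $\Sigma_A$. The squared modulus of the Fourier transform of its $j$th vector is a probability density on the torus; write $E_j$ for the corresponding expectation. Then

$$F(A)=\sum_j(\log E_je^\phi-E_j\phi).$$

With $a=\log E_je^\phi$ and $\theta=\tanh\phi$, the $j$th term is

$$E_j\{e^{\phi-a}-1-(\phi-a)\}\ge e^{-1}E_j\min\{(\phi-a)^2,1\}\ge(4e)^{-1}\operatorname{var}_j\theta.$$

Since $\sum_j(E_j\theta)^2\le\operatorname{tr}\{(P\theta P)^2\}$, (11) gives

$$4eF(A)\ge\sum_k\theta_k^2\Delta_A(k).$$

Note that $\Delta_A$ is even and subadditive.

In Case 1, $\theta(\xi/\ell)$, restricted as before, converges in $L^1$ to a positive function. Hence $\theta_k\ge\epsilon\ell^{-d}$ for $|k|\le\epsilon\ell$, for some $\epsilon>0$. The mean of $\Delta_A$ over this ball is therefore at most $C\ell^dF(A)$. Averaging $\Delta_A(k)\le\Delta_A(j)+\Delta_A(k-j)$ over $|j|\le\epsilon\ell/2$ gives $\Delta_A(k)\le C\ell^dF(A)$ for each $|k|\le\epsilon\ell/2$. Subadditivity gives the bound for all $k$.

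In the other cases, $\theta$ converges in $L^1$ to $\tanh\log f_\infty$, which has the same periods as $f_\infty$. Thus $|\theta_k|$ is bounded away from 0 on a finite set generating $\mathbb Z^d$, and subadditivity again applies. ∎

For finitely supported $u:\mathbb Z^d\to[0,1]$, define

$$\widehat F(u)=\int_0^1F(\{u>t\})\,dt,\qquad O_D(u)=\sum_{y\in\mathbb Z^d}\Big\{\max_{|x-y|\le D}u(x)-\min_{|x-y|\le D}u(x)\Big\}.$$

A hat has the same meaning for other set functions. Observe that $O_D(u)=\int_0^1O_D(1_{\{u>t\}})\,dt$.

**Lemma 3.** *Let $u$, positive numbers $S$ and $R$, and a measure $\lambda$ on the unit sphere depend on $n$. Suppose that $(R/\ell)^{d-1}/\log H\to\infty$, that $\lambda$ has mass at most $CS$, and that the following hold.*

*(a) For all $D\ge\ell$, $O_D(u)\le CSD^d\min(D,R)^{1-d}$.*

*(b) For fixed $q$ and $J$, uniformly over lattice vectors $s_0=0,s_1,\ldots,s_q$ of length at most $J\ell$,*

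$$\sum_x\{u(x)-\min_ju(x+s_j)\}=\int\max_j(s_j\cdot\nu)\,\lambda(d\nu)+o(\ell S).$$

*Then $\ell^{d-1}\widehat F(u)=\int\sigma\,d\lambda+o(S)$.*

*Proof.* Fix $M\ge1$, and let $D_0$ be the power of 2 in $[M\ell,2M\ell)$. Let $F^D$ be the set function in (7) for the spectral density $\exp\phi^D$. I first bound the effect of scales above $D_0$, and then evaluate $\widehat F^{D_0}(u)$.

*Scales above $D_0$.* For $D>D_0$ and $0\le t\le1$, put $w=\exp(\phi^{D/2}+t\psi^D)$. Let $\Pi$ be the orthogonal projection onto the range of $w^{1/2}P$. Differentiating the log determinant in $t$ gives

$$F^D(A)-F^{D/2}(A)=\int_0^1\Big\{\operatorname{tr}(\Pi\psi^D)-|A|\int\psi^D\Big\}dt. \tag{14}$$

Let $a$ and $b$ be trigonometric polynomials whose frequencies have length at most $r$. I claim that

$$\Big|\operatorname{tr}(\Pi a\bar b)-|A|\int a\bar b\Big|\le O_r(1_A)\Big(\int|a|^2w\Big)^{1/2}\Big(\int|b|^2/w\Big)^{1/2}. \tag{15}$$

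To see this, let $e_y$ be the coordinate vectors and put $X_y=w^{1/2}ae_y$ and $Y_y=w^{-1/2}be_y$. The difference on the left of (15) equals

$$\sum_y\big\langle\{\Pi-1_A(y)I\}X_y,\,Y_y\big\rangle.$$

If the lattice ball of radius $r$ about $y$ lies in $A$, then $\Pi X_y=X_y$. If it misses $A$, then $\Pi Y_y=0$. In both situations the term vanishes. There are $O_r(1_A)$ other terms, and each has modulus at most $\|X_y\|\|Y_y\|$. This proves (15).

By (12) and Bernstein's inequality, $|\psi^{D'}(\omega)-\psi^{D'}(0)|\le C\min(1,D'|\omega|)$. Summing over dyadic $D'\le D$ gives

$$(2+D|\omega|)^{-C_1}\le w(\omega)/w(0)\le(2+D|\omega|)^{C_1}. \tag{16}$$

Choose an integer $q$ with $2q>C_1+d$. For each coordinate $j$, let

$$B_j=D^{-1}\sum_{r=0}^{D-1}e^{ir\omega_j},\qquad\zeta_j=D(1-e^{i\omega_j}),\qquad B_j'=(1-B_j)/\zeta_j.$$

Both $B_j$ and $B_j'$ are trigonometric polynomials of degree less than $D$, bounded by $C(1+D|\omega_j|)^{-1}$. Expand the identity

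$$\psi^D=\psi^D\prod_{j=1}^d(B_j+\zeta_jB_j')^q.$$

In each of its $2^{qd}$ terms, collect the factors $B_j$ and $B_j'$ into $a$, and collect $\psi^D$ and the factors $\zeta_j$ into $\bar b$. Both polynomials have degree $O(D)$, and by (12),

$$|a|\le C(1+D|\omega|)^{-q},\qquad|b|\le C\min(1,H/D)(1+D|\omega|)^{-q}.$$

Thus (14)–(16) imply

$$|F^D(A)-F^{D/2}(A)|\le C\min(1,H/D)\,D^{-d}\,O_{CD}(1_A).$$

For fixed $n$, $\phi^D\to\phi$ uniformly as $D\to\infty$. Integrate the last bound over the level sets of $u$, apply (a), and sum over dyadic $D>D_0$. The result is

$$\ell^{d-1}|\widehat F(u)-\widehat F^{D_0}(u)|\le CS\{M^{1-d}+(\ell/R)^{d-1}\log H\}, \tag{17}$$

with $C$ independent of $M$.

*Scales up to $D_0$.* This step follows the power series method of Kac (1954), and its constants may depend on $M$. Put $g=\exp(\phi^{D_0})-1$. By (12), the sequence $|c_k|\chi(k/D_0)e^{|k|/\ell}$ has bounded sum and supremum $O(\ell^{-d})$. Expanding the exponential gives

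$$|g_k|\le C\ell^{-d}e^{-|k|/\ell}. \tag{18}$$

Also, $1+g$ is bounded above and bounded away from 0. There is thus a bounded connected complex neighborhood $\Omega$ of $[0,1]$, independent of $n$, on which $\operatorname{Re}(1+zg)$ has a positive lower bound. For $z\in\Omega$, define $h^z=\log(1+zg)$ and

$$U_z(A)=\operatorname{tr}\log(I+zPgP)-|A|\int h^z,\qquad\sigma_z(\nu)=\frac14\sum_k|k\cdot\nu|(h^z_k)^2.$$

Consider the analytic functions

$$\mathcal R_n(z)=\ell^{d-1}S^{-1}\Big\{\widehat U_z(u)-\int\sigma_z\,d\lambda\Big\}.$$

I first show that they are uniformly bounded on $\Omega$. Define $E_j$ as in Lemma 2, now using eigenvectors of $(g_{x-y})_{x,y\in A}$. Then

$$U_z(A)=\sum_j\{\log(1+zE_jg)-E_j\log(1+zg)\}.$$

Taylor's theorem and (11) give $|U_z(A)|\le C\sum_kg_k^2\Delta_A(k)$, a bound of the kind used by Laptev and Safarov (1996). By (a),

$$O_{\ell+|k|}(u)\le C\ell S(1+|k|/\ell)^d. \tag{19}$$

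Together with (18), this yields $|\widehat U_z(u)|\le C\ell^{1-d}S$. For the other term, the Cauchy–Schwarz inequality gives

$$|\sigma_z(\nu)|\le\|h^z\|_2\|\nabla h^z\|_2\le C\|g\|_2\|\nabla g\|_2\le C\ell^{1-d}.$$

Next consider Taylor coefficients at 0. Writing $s_j=k_1+\cdots+k_j$, the coefficient of $z^q$ in $\widehat U_z(u)$, for $q\ge1$, is

$$\frac{(-1)^q}{q}\sum_{k_1+\cdots+k_q=0}g_{k_1}\cdots g_{k_q}\sum_x\Big\{u(x)-\min_{0\le j\le q}u(x+s_j)\Big\}. \tag{20}$$

The weights $g_{k_1}\cdots g_{k_q}$ have total absolute value $O(\ell^{-d})$. By (18) and (19), terms with some $|k_j|>J\ell$ contribute $O(e^{-J/2}\ell^{1-d}S)$. The same bound holds if the inner sum is replaced by $\int\max_j(s_j\cdot\nu)\,d\lambda$. By (b), making that replacement in all terms therefore changes (20) by $o(\ell^{1-d}S)$.

The combinatorial identity in Kac (1954) states that $\max_{0\le j\le q}(s_j\cdot\nu)$ and $\sum_{j=1}^q(s_j\cdot\nu)_+/j$ have the same average over permutations of the increments. Since $g$ is even and $s_q=0$, the resulting integrand with respect to $\lambda$ is

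$$\frac{(-1)^q}{2q}\sum_{j=1}^{q-1}\frac1j\sum_k|k\cdot\nu|(g^j)_k(g^{q-j})_k=\frac{(-1)^q}{4}\sum_k|k\cdot\nu|\sum_{j=1}^{q-1}\frac{(g^j)_k(g^{q-j})_k}{j(q-j)}.$$

The equality follows by averaging the terms for $j$ and $q-j$. The right side is exactly the coefficient of $z^q$ in $\sigma_z(\nu)$. So every Taylor coefficient of $\mathcal R_n$ tends to 0, and Montel's theorem gives $\mathcal R_n(1)\to0$.

Finally, $U_1=F^{D_0}$ and $h^1_k=c_k\chi(k/D_0)$. By Lemma 1,

$$|\ell^{d-1}\sigma_1(\nu)-\sigma(\nu)|\le CM^{1-d}+o(1),$$

with $C$ independent of $M$. Combine this with (17), let $n\to\infty$, and then let $M\to\infty$. ∎

For the next lemma, let $\bar A=A+(-1,0]^d$. Let $\rho$ be a smooth probability density supported in the unit ball, put $\rho_R=R^{-d}\rho(\cdot/R)$, and define $u_A=1_{\bar A}*\rho_R$ on $\mathbb R^d$.

**Lemma 4.** *If $(R/\ell)^{d-1}/\log H\to\infty$, then, uniformly over finite $A\subset\mathbb Z^d$,*

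$$\int_{\mathbb R^d}\sigma(\nabla u_A)\,dx\le\{1+o(1)\}\,\ell^{d-1}F(A),\qquad\|u_A-1_{\bar A}\|_1\le CR\,\ell^{d-1}F(A).$$

*Proof.* It suffices to treat an arbitrary sequence of nonempty sets $A$. Write $u=u_A$ and $S=\ell^{d-1}F(A)$. For $h\in\mathbb R^d$, the volume $|\bar A\setminus(\bar A+h)|$ is the multilinear interpolant of $\Delta_A$. By Lemma 2 it is at most $C(\ell+|h|)S$, which proves the second inequality.

For $j=1,2$, let $M_j(x)$ be the supremum of $|\nabla^ju|$ within distance $R$ of $x$. Derivatives of $\rho_R$ integrate to 0. Hence $M_j(x)$ is at most $CR^{-j}$ times the mean of $|1_{\bar A}(y)-1_{\bar A}(y')|$ over $y$ and $y'$ within distance $2R$ of $x$. It follows that

$$\sum_{x\in\mathbb Z^d}M_j(x)\le CR^{-j-d}\int_{|h|\le4R}|\bar A\setminus(\bar A+h)|\,dh\le CR^{1-j}S. \tag{21}$$

For $D\le R$, the oscillation of $u$ within distance $D$ of $y$ is at most $2DM_1(y)$. For $D>R$, integrate the bound $|\nabla u(x')|\le CR^{-d}\sum_{|x-x'|\le R}M_1(x)$ along segments. This bounds the oscillation by $CR^{1-d}\sum_{|x-y|\le2D}M_1(x)$. Summing over $y$ proves (a) of Lemma 3.

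Let $\lambda$ be the image of the measure $|\nabla u|\,dx$ under the map $-\nabla u/|\nabla u|$. Its mass is at most $CS$ by (21). For $|s|\le J\ell$ and $x'$ in the unit cube at $x$,

$$u(x)-u(x+s)=-s\cdot\nabla u(x')+O\{\ell^2M_2(x)\}.$$

So (b) holds with error $O(\ell^2S/R)$, and Lemma 3 gives

$$\ell^{d-1}\widehat F(u)=\int\sigma(\nabla u)\,dx+o(S).$$

The Hadamard–Fischer inequality says that $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$. For such a set function, with $F(\emptyset)=0$, the extension $\widehat F$ is convex (Lovász, 1983). On $\mathbb Z^d$, $u$ is a finite convex combination of translates of $1_A$. Translation invariance of $F$ therefore gives $\widehat F(u)\le F(A)$, which proves the first inequality. ∎

**Proof of Proposition 1.** Let $E$ be a fixed polyhedron. Let $A$ be the set of lattice points in a translate of $LE$ having none on its boundary. I apply Lemma 3 with $u=1_A$, $S=L^{d-1}$ and $R=L$. The measure $\lambda$ puts the area of each face of $LE$ at its outward normal. Condition (a) holds because $O_D(1_A)\le CD(L+D)^{d-1}$.

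For (b), discard the $O(\ell^2L^{d-2})$ points within distance $O(\ell)$ of the faces of dimension $d-2$. Near a face with normal $\nu$, the points to be counted are those in the prism swept out by moving the face through $-s$, where $s$ maximizes $s_j\cdot\nu$. The prism has volume $s\cdot\nu$ times the area of the face.

If $\ell\to\infty$, the count differs from this volume by $O(L^{d-1})=o(\ell S)$. If $\ell=1$, there are only finitely many possible $s$. When $s\cdot\nu>0$, write $s=rs'$ with $s'$ a primitive lattice vector and $r$ a positive integer. The lattice lines in direction $s'$ meet the plane of the face in a translated lattice of density $s'\cdot\nu$. Each line crossing the face has $r$ lattice points in the prism, so the error is $O(L^{d-2})$. Thus (b) holds, and

$$F(A)=(L/\ell)^{d-1}\{\mathrm{Per}_\sigma(E)+o(1)\}, \tag{22}$$

uniformly over the translations. In particular, $F(G)=O\{(N/\ell)^{d-1}\}=o\{n/(\ell^{d-1}L)\}$.

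For a lower bound on (7), keep only the cells lying wholly inside $[1,N]^d$, using $F\ge0$. For an upper bound, enlarge $G$ to the union $G'$ of all the lattice cells that meet it. Taking marginals cannot increase KL divergence, and $F(G')\ge0$. So $2\,\mathrm{KL}(\mathcal A)$ is at most the sum of $F$ over these complete cells. Since $L/N\to0$, (22) gives the stated limit for both bounds. ∎

**Proof of Proposition 2.** For the upper bound, take a partition of $Q_T$ nearly attaining $\Gamma(T)$. Merging a tail of cells of total volume at most 1 does not increase the perimeter, so the partition may be assumed finite. Braides et al. (2017) show that any finite partition of a bounded Lipschitz domain into sets of finite perimeter is an $L^1$ limit of polyhedral partitions, with convergence of every interfacial energy having a continuous integrand.

Repeat such an approximation periodically, and shrink it slightly so that all cell volumes are below 1. This gives a tiling with

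$$\mathrm{per}_\sigma(\mathcal T)\le\Gamma(T)/T^d+C/T+\epsilon,$$

where $\epsilon>0$ is arbitrary. Apply Proposition 1, and let $\epsilon\to0$ and $T\to\infty$.

For the lower bound, suppose that along a subsequence there are admissible partitions with

$$2\,\mathrm{KL}(\mathcal A)\le\{a+o(1)\}\,n/(\ell^{d-1}L).$$

Since $F(G)$ is negligible, $\sum_iF(A_i)$ obeys the same bound. By (3), we can choose $R=o(L)$ satisfying the condition of Lemma 4. Put $E_i=\bar A_i/L$ and $v_i(x)=u_{A_i}(Lx)$. The sets $E_i$ have volume at most 1 and partition $(0,N/L]^d$. By Lemma 4,

$$\sum_i\int\sigma(\nabla v_i)\,dx\le\{a+o(1)\}(N/L)^d,\qquad\sum_i\|v_i-1_{E_i}\|_1\le C(R/L)(N/L)^d.$$

Fix $T$, and place $\lfloor N/(LT)\rfloor^d$ disjoint cubes of side $T$ in this region. Choose the cube contributing least to the first sum plus $(L/R)^{1/2}$ times the second, and translate it to $Q_T$. Then

$$\sum_i\int_{Q_T}\sigma(\nabla v_i)\,dx\le aT^d+o(1),\qquad\sum_i\int_{Q_T}|v_i-1_{E_i}|\,dx=o(1). \tag{23}$$

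Number the blocks in decreasing order of $\int_{Q_T}v_i$, appending empty blocks as needed. Since $\sum_iv_i\le1$, the $i$th integral is at most $T^d/i$. By compactness for functions of bounded variation, there is a further subsequence along which each $v_i$ converges in $L^1(Q_T)$. By (23), the limits are indicators of disjoint sets $E_i^*$ of volume at most 1.

It remains to show that no volume escapes into ever smaller blocks. By the coarea formula, choose $t_i\in(1/4,3/4)$ such that $E_i'=\{v_i>t_i\}\cap Q_T$ has Euclidean perimeter in $Q_T$ at most $2\int_{Q_T}|\nabla v_i|$. Then

$$|E_i'|\le4T^d/i,\qquad|E_i\cap Q_T|\le|E_i'|+4\int_{Q_T}|v_i-1_{E_i}|.$$

For $i\ge8$, the relative isoperimetric inequality gives $|E_i'|\le C|E_i'|^{1/d}\int_{Q_T}|\nabla v_i|$. Using (23), we obtain, for $I\ge8$,

$$\sum_{i>I}|E_i\cap Q_T|\le C_TI^{-1/d}+o(1).$$

Hence the sets $E_i^*$ partition $Q_T$ up to a null set. Lower semicontinuity of $\mathrm{Per}_\sigma$, in its form for functions of bounded variation, and (23) now give

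$$\Gamma(T)\le\sum_i\mathrm{Per}_\sigma(E_i^*;Q_T)\le aT^d.$$

Letting $T\to\infty$ shows that $a\ge\mathcal K(\sigma)$. ∎

**Proof of Proposition 5.** For a partition $\mathcal A$ of the index set $G$, let $K_i$ be the covariance matrix of $Z$ at the sites of block $i$. Put $\Psi(\mathcal A)=\sum_i\log\det(I+K_i/\tau)$, so that

$$2\,\mathrm{KL}(\mathcal A)=\Psi(\mathcal A)-\Psi(\{G\}).$$

Represent the variables $\tau^{-1/2}Z(k/N)$ and $\tau^{-1/2}Z(x_k)$ as vectors in a Euclidean space, using mutually orthogonal copies of the space for different blocks. Take these vectors as the rows of matrices $Y_0$ and $Y_1$, respectively. For the two designs, $\Psi(\mathcal A)=\log\det(I+YY^{\mathsf T})$ with $Y=Y_0$ and $Y=Y_1$.

If $Y$ has singular values $s_j$, the gradient of this function has squared Frobenius norm

$$4\sum_j\frac{s_j^2}{(1+s_j^2)^2}\le4\log\det(I+YY^{\mathsf T}).$$

Its square root is therefore 1-Lipschitz in the Frobenius norm. By (10), moving the sites changes $\Psi(\mathcal A)^{1/2}$ by at most

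$$\{nV(\delta/N)/\tau\}^{1/2}=o\{(n\ell^{-d})^{1/2}\,\ell/L\},$$

uniformly in $\mathcal A$.

On the grid, $\Psi(\{G\})=nc_0+F(G)=O(n\ell^{-d})$. So if $\mathrm{KL}(\mathcal A)=O(n\ell^{-d})$ under either design, all four values of $\Psi$ involved are $O(n\ell^{-d})$. The two divergences then differ by $o\{n/(\ell^{d-1}L)\}$. Applying this to an optimal partition for the grid, and then to one for the sites $x_k$, proves (6).

For Proposition 1, set $x_k=k/N$ for $k\notin G$. The indices assigned to a cell differ from its lattice points only within distance $\delta=o(\ell)$ of its boundary. This affects $o(\ell L^{d-1})$ points. Conditions (a) and (b), and hence (22), therefore hold for these index sets. The proof of Proposition 1 gives their divergence on the grid, and the comparison above transfers it to the sites $x_k$. Proposition 3 follows as before. ∎
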